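\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\newcommand{\E}{{\mathsf E}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\R}{{\mathbb R}}

\title{Self-averaging without Order Parameters and the\\
Universality Classes of Lipschitz On-line Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\setlength{\parindent}{0.0cm}
We study ${\cal O}(N)$ steps of on-line learning, with bounded drift and
updates of length ${\cal O}(N^{-1/2})$, without assuming that order
parameters exist. For rules which are Lipschitz in mean square, all
Lipschitz observables of the trajectory are self-averaging, uniformly in the
initial state, if and only if the largest eigenvalue of the noise covariance
is uniformly $o(N)$. If moreover the system size is ${\cal O}(N)$, the
covariance is bounded and the length of the update is sub-Gaussian, we
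classify the thermodynamic limits: two rules are macroscopically
indistinguishable if and only if all their rescaled Kramers--Moyal
coefficients agree asymptotically. For sufficiency only one of the two rules
has to be Lipschitz. This yields self-averaging for the perceptron rule and
for logistic training of ReLU committee machines of fixed width, with
arbitrary binary labels, any isotropic log-concave inputs and nondegenerate
initial weights.
\end{abstract}

Many of the exactly known learning curves of neural networks belong to
on-line learning, where every update is based on a freshly drawn example
\cite{Kin92,Bie95,Saa95}. For Gaussian inputs the performance of the network
is a function of a few overlaps, and these obey differential equations in the
thermodynamic limit. Reents and Urbanczik \cite{Ree98} made this rigorous.
They proved that finitely many order parameters are self-averaging if their
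mean increments close and satisfy a Lipschitz and a growth condition. They
also gave examples in which self-averaging hinges on small details of the
process, and they judged it difficult to find much weaker conditions which
can still be verified easily.

Limit theorems have since been proved for Gaussian inputs and Gaussian
mixtures in considerable generality \cite{Gol19,Ben22,Col23}, for mixtures of
product distributions \cite{Ghe25}, for quadratic losses \cite{Paq22}, and
for repeated sampling from a training set with independent components
\cite{Fan26}. In these works concentration is obtained together with explicit
limiting equations, and both rest on the special structure of the model. For
a general input distribution there are no such equations. Two questions
nevertheless keep their meaning. When is the learning curve the same in every
run? And on which features of the rule and of the data does the macroscopic
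behavior depend?

Here we answer both questions for Lipschitz rules, by conditions which are
necessary and sufficient and refer only to a single update. Self-averaging is
decided by the largest eigenvalue of the noise covariance, whatever the size
of the network. In the usual scaling, where the number of weights is at most
proportional to the number of examples and the covariance is bounded, the
macroscopic behavior determines, and is determined by, the sequence of all
Kramers--Moyal coefficients. This differs from the limit of small learning
rate at fixed size, which is governed by the first two coefficients
\cite{Hes94,Li17}. That two need not suffice in high dimensions was found by
Fan and Wang for their model \cite{Fan26}.

We start by describing the difficulties for the perceptron. We then set up
the general framework, state the conditions and results, and prove the two
criteria. Next the classification is used to obtain self-averaging for
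discontinuous rules. The last paragraphs give examples which show that the
variance bound is sharp and that the Lipschitz condition cannot simply be
omitted.

The perceptron rule changes its weight vector whenever an input
$\xi^\mu\in\R^N$ with label $y^\mu=\pm1$ is misclassified:
\begin{equation}
w^{\mu+1}=w^\mu+\frac{\eta}{N}\,y^\mu\,
\theta(-y^\mu\,w^\mu\cdot\xi^\mu)\,\xi^\mu\;, \label{perc}
\end{equation}
where $\theta$ is the step function. Let the inputs be uniform on some convex
body, normalized to zero mean and unit covariance. The probability of error
$\epsilon_g(w)$ then depends on all components of $w$, so we have to work in
weight space. There we meet three obstacles. First, an update has length of
order $N^{-1/2}$, and the noise accumulated in $N$ steps has length of order
one. Thus $w^\mu$ itself does not concentrate, and adding up the squared
effects of the single examples bounds a variance only by a constant. Second,
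the central limit theorems of \cite{Zha16,Bon19} need many more summands than
dimensions to give a small error. Third, two runs at a small distance
$\delta$ react differently to a fraction of order $\delta$ of the examples.
So $\delta^2$ grows at a rate $\delta$, and Gronwall's lemma is of no use.

As in \cite{Ree98} we consider the general iteration
\begin{equation}
J^{\mu+1}=J^\mu+N^{-1}f(J^\mu,\xi^\mu)\;,\qquad
0\le\mu<n=\lfloor\alpha N\rfloor\;, \label{iter}
\end{equation}
with $J^\mu\in\R^M$, a deterministic initial state $J^0$ and a fixed
$\alpha>0$. The patterns $\xi^\mu$ are independent and identically
distributed in a standard Borel space. They include the label and any random
numbers used by the algorithm. A {\em rule} is a measurable function $f$
together with a pattern distribution. Its drift, noise and noise covariance
are
\[
b(J)=\langle f(J,\xi)\rangle\;,\qquad z(J,\xi)=f(J,\xi)-b(J)\;,\qquad
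a(J)=\langle zz^T\rangle\;,
\]
and its rescaled Kramers--Moyal coefficients are the tensors
\begin{equation}
m_1(J)=b(J)\;,\qquad
m_k(J)=N^{-(k-1)/2}\,\langle z(J,\xi)^{\otimes k}\rangle\quad(k\ge2)\;.
\label{km}
\end{equation}

Some conventions are needed. Angular brackets average over one pattern at a
fixed state, and $\E$ averages over everything. For vectors and tensors,
$|\cdot|$ is the root of the sum of the squared entries and a dot is the
corresponding scalar product, while $\|\cdot\|$ is the operator norm. The
rule and $M$ may depend on $N$ in any way, and $N$ is taken large. The letter
$A$ denotes constants which may change from line to line. Unless we say
otherwise, they depend only on $\alpha$, on the constant $C$ below and on
their subscripts.

The place of the order parameters is taken by all {\em observables}, that is,
all real functions $\Phi$ of the trajectory with
\[
|\Phi(J^0,\ldots,J^n)-\Phi(\hat J^0,\ldots,\hat J^n)|
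\le\max_\mu|J^\mu-\hat J^\mu|\;.
\]
Lengths and overlaps with fixed unit vectors are of this type, and so is, up
to a factor, any Lipschitz test or training error. A rule is called
{\em self-averaging} if
\[
V=\sup_{J^0,\,\Phi}\Var\Phi\;\longrightarrow\;0\qquad(N\to\infty)\;.
\]
Two rules $f$ and $f^*$ on $\R^M$, each with its own pattern distribution,
are called {\em equivalent} if for every common initial state their pattern
sequences can be coupled so that
\begin{equation}
\E\max_\mu|J^\mu-J^{*\mu}|^2\;\longrightarrow\;0\;,
\quad\mbox{uniformly in }J^0. \label{equiv}
\end{equation}
By Kantorovich duality and the moment bound (\ref{osc}) below, this is the
same as saying that the averages of all observables agree asymptotically,
uniformly in $\Phi$ and $J^0$. The equivalence classes are what we mean by
universality classes. If one member of a class is self-averaging, then all
are.

The following conditions are understood to hold for all states, with $C$
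independent of $N$:
\begin{description}
\item[(a)] $|b(J)|\le C$ \ and \ $\langle|z(J,\xi)|^4\rangle\le C^2N^2$.
\item[(b)] $|b(J)-b(\hat J)|^2+
N^{-1}\langle|z(J,\xi)-z(\hat J,\xi)|^2\rangle\le C^2|J-\hat J|^2$.
\item[(c)] $M\le CN$, \ $\|a(J)\|\le C$ \ and \
$\langle\exp(|z(J,\xi)|^2/CN)\rangle\le2$.
\end{description}
Condition (a) fixes the scale of the updates. Condition (b) is a Lipschitz
condition in mean square. Together with (a) it implies, for a larger $C$, the
weaker condition
\begin{description}
\item[(b')] $|b(J)-b(\hat J)|^2+
N^{-1}\langle|z(J,\xi)-z(\hat J,\xi)|^2\rangle\le C^2|J-\hat J|$,
\end{description}
which allows for thresholds like the one in (\ref{perc}). Condition (c)
describes the usual scaling of on-line learning. Its last part restricts only
the length of $z$, and holds for a suitable $C$ whenever $|z|^2/N$ is
bounded. None of the conditions asks for a closed set of equations, or for
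independence between the components of an input. Our results are:
\begin{description}
\item[(I)] {\em Let a rule satisfy {\rm (a)} and {\rm (b)}, with $M$
arbitrary, and set $\kappa=N^{-1}\sup_J\|a(J)\|$. Then
\begin{equation}
A^{-1}\kappa^2\;\le\;V\;\le\;A\,(\kappa+N^{-1/2})\;. \label{main}
\end{equation}
In particular the rule is self-averaging if and only if $\kappa\to0$.}

\item[(II)] {\em Let $f$ and $f^*$ satisfy {\rm (a)} and {\rm (c)}, and let
$f^*$ satisfy {\rm (b)}. If
\begin{equation}
\delta_k=\sup_J|m_k(J)-m_k^*(J)|\;\longrightarrow\;0
\quad\mbox{for every fixed }k\ge1\;, \label{match}
\end{equation}
then $f$ and $f^*$ are equivalent and both are self-averaging. Conversely, if
they are equivalent and $f$ satisfies {\rm (b')}, then {\rm (\ref{match})}
holds.}

\item[(III)] {\em Let the inputs have a log-concave density on $\R^N$ with
zero mean and unit covariance, let the labels $y=\pm1$ have any conditional
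distribution, and fix $\eta>0$. Consider either the perceptron rule
{\rm (\ref{perc})} with $1/C\le|w^0|\le C$ and $\epsilon_g(w^0)\ge1/C$, or
on-line gradient descent with step size $\eta/N$ on the loss
$\ln(1+e^{-y\hat y})$ of the network
$\hat y=\sum_{k=1}^Kc_k\max(w_k\cdot\xi,0)$. In the second case let $K$ and
the $c_k\ne0$ be fixed, and let the matrix $(w_k^0\cdot w_l^0)$ have its
eigenvalues in $[1/C,C]$. Then $\sup_\Phi\Var\Phi\to0$. For the perceptron
also $\max_{\mu\le n}\Var\epsilon_g(w^\mu)\to0$.}
\end{description}

To see how easily (I) is applied, take a soft committee machine with output
$\hat y=K^{-1}\sum_k\sigma(w_k\cdot\xi)$. Backpropagation adds $N^{-1}g_k\xi$
to $w_k$, where $g_k=\eta(y-\hat y)\sigma'(w_k\cdot\xi)$. Let
$y,\sigma,\sigma',\sigma''$ be bounded, and assume of the inputs only that
$|\xi|^2/N$ and $\|\langle\xi\xi^T\rangle\|$ are bounded. For the state
$J=K^{-1/2}(w_1,\ldots,w_K)$ one has
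$K^{-1}\sum_k\langle(g_k(J)-g_k(\hat J))^2\rangle={\cal O}(|J-\hat J|^2)$,
and the Cauchy--Schwarz inequality gives (a), (b) and $\|a\|={\cal O}(1)$.
Hence the variance of the generalization error is ${\cal O}(N^{-1/2})$,
uniformly in the width $K$. The pattern distribution may in particular be
uniform on a fixed training set.

Both general proofs use two elementary estimates. By (a) and Burkholder's
inequality, whose constant does not depend on the dimension,
\begin{equation}
\E\max_{0\le j\le\ell}|J^{\mu+j}-J^\mu|^4\le A\,(\ell/N)^2
\qquad(\mu+\ell\le n)\;. \label{osc}
\end{equation}
For the second estimate let $f$ satisfy (b). Let $\hat J^\mu$ be adapted to a
filtration ${\cal F}_\mu$ such that $\xi^\mu$ is
${\cal F}_{\mu+1}$-measurable and independent of ${\cal F}_\mu$, and define
the residual $R^\mu$ by
\begin{equation}
\hat J^\mu=J^0+N^{-1}\sum_{\nu<\mu}f(\hat J^\nu,\xi^\nu)+R^\mu\;. \label{res}
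\end{equation}
Subtract (\ref{iter}), and apply the Cauchy--Schwarz inequality to the drift
terms and Doob's inequality to the noise terms. For
$u_\mu=\E\max_{\nu\le\mu}|\hat J^\nu-J^\nu|^2$ this gives
$u_\mu\le3\,\E\max_\nu|R^\nu|^2+3C^2(\alpha+4)N^{-1}\sum_{\nu<\mu}u_\nu$, and
therefore
\begin{equation}
\E\max_\mu|\hat J^\mu-J^\mu|^2\le A\;\E\max_\mu|R^\mu|^2\;. \label{stab}
\end{equation}

We now prove the upper bound in (I). The plan is to bias the pattern sequence
towards large values of $\Phi$ and to show that the bias hardly moves the
trajectory. This is Marton's coupling method \cite{Mar96}. In its
applications to random iterations and diffusions \cite{Dje04} one starts from
a transport inequality for a single step or from Gaussian noise. We have
neither, and instead estimate the mean and the fluctuation of the coupling
error separately.

Let $\psi=\Phi-\E\Phi$ and $\psi_+=\max(\psi,0)$. Changing the sign of $\Phi$
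if necessary, we may assume that $\beta^2=\E\psi_+^2\ge\frac12\Var\Phi>0$.
The function $D=(\beta+\psi_+)/(\beta+\E\psi_+)$ is a probability density on
the pattern sequences, and since $\E\psi_+\le\beta$,
\begin{equation}
D\ge\tfrac12\;,\qquad\Var D\le1\;,\qquad\E D\psi\ge\beta/2\;. \label{tilt}
\end{equation}
Let $D_\mu$ be the conditional average of $D$ given the first $\mu$ patterns.
Under the biased law the next pattern has the conditional density
$r_\mu=D_{\mu+1}/D_\mu$ with respect to the pattern distribution. Setting
$\chi_\mu^2=\langle(r_\mu-1)^2\rangle$, we find for the biased average
\begin{equation}
\E\,D\sum_\mu\chi_\mu^2=\sum_\mu\E\,\frac{(D_{\mu+1}-D_\mu)^2}{D_\mu}
\le2\Var D\le2\;. \label{chi}
\end{equation}

Generate an unbiased sequence $\xi^\mu$ and a biased sequence $\hat\xi^\mu$
step by step, each time using the maximal coupling of the two conditional
laws. On the event $\xi^\mu\ne\hat\xi^\mu$ the two patterns then have the
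densities $(1-r_\mu)_+$ and $(r_\mu-1)_+$, where $r_\mu$ is evaluated on the
biased past. The trajectory $\hat J$ driven by the biased sequence satisfies
(\ref{res}) with
\[
R^\mu=N^{-1}\sum_{\nu<\mu}\Delta^\nu\;,\qquad
\Delta^\nu=z(\hat J^\nu,\hat\xi^\nu)-z(\hat J^\nu,\xi^\nu)\;.
\]
Given the joint past ${\cal F}_\nu$, the Cauchy--Schwarz inequality yields
\begin{align*}
|\E(\Delta^\nu\,|\,{\cal F}_\nu)|&=|\langle(r_\nu-1)z\rangle|
\le\sqrt{\kappa N}\,\chi_\nu\;,\\
\E(|\Delta^\nu|^2\,|\,{\cal F}_\nu)&\le2\langle|r_\nu-1|\,|z|^2\rangle
\le2CN\chi_\nu\;.
\end{align*}
In the first line it is applied after projecting on a unit vector, so that
the largest eigenvalue of $a$ appears instead of its trace. Now split $R^\mu$
into the sum of the conditional means and a martingale. By (\ref{chi}) the
biased averages of $(\sum\chi_\nu)^2$ and $\sum\chi_\nu$ are at most $2n$ and
$\sqrt{2n}$. With Doob's inequality we obtain
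\[
\E\max_\mu|R^\mu|^2\le4\alpha\kappa+16\,C\sqrt{2\alpha/N}\;.
\]
On the other hand (\ref{tilt}) gives
$\beta/2\le\E\Phi(\hat J)-\E\Phi(J)\le\E\max_\mu|\hat J^\mu-J^\mu|$. So the
upper bound in (\ref{main}) follows from (\ref{stab}).

For the lower bound, and for later use, consider the noise of the first
$\ell$ steps and its frozen version,
\begin{equation}
S=N^{-1}\sum_{\mu<\ell}z(J^\mu,\xi^\mu)\;,\qquad
T=N^{-1}\sum_{\mu<\ell}z(J^0,\xi^\mu)\;. \label{ST}
\end{equation}
By (a), (b) and (\ref{osc}), $\E|J^\ell-J^0-T|^2\le A(\ell/N)^2$. Suppose
$\kappa>0$, and choose $J^0$ and a unit vector $u$ with
$u^Ta(J^0)u\ge\kappa N/2$. The standard deviation of the observable
$u\cdot J^\ell$ is then at least $\sqrt{\kappa\ell/2N}-A\ell/N$. Take
$\ell=\lceil c\kappa N\rceil$ with a small constant $c$. Since $\kappa\le C$,
we have $\ell\le n$. If $\ell\ge2$, then $c\kappa\le\ell/N\le2c\kappa$ and
the standard deviation is at least $\kappa/A$. If $\ell=1$, the variance
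equals $N^{-2}u^Ta(J^0)u\ge\kappa/2N\ge c\kappa^2/2$. This completes the
proof of (I).

We turn to the sufficiency in (II). Single updates of the two rules may be
far apart in every coupling, so we compare them on test functions. Let
${\cal H}$ be the set of functions on $\R^M$ whose gradient has Lipschitz
constant at most one. Bo{\l}botowski and Bouchitt\'e
\cite[Theorem 3.1]{Bol25}, extending an inequality of Rio, have shown that
two centered, square integrable random vectors in any dimension can be
coupled so that
\begin{equation}
\E|X-X^*|^2\le4\sup_{\phi\in{\cal H}}|\E\phi(X)-\E\phi(X^*)|\;. \label{BB}
\end{equation}
For $s>0$ and a standard normal vector $\gamma$ in $\R^M$ put
$\phi_s(x)=\E_\gamma\phi(x+\sqrt{s/N}\,\gamma)$. If $\phi\in{\cal H}$, then
$\phi_s\in{\cal H}$ and $|\phi_s-\phi|\le sM/2N\le Cs/2$. The main step is to
show that (\ref{match}) implies, for each fixed $s$,
\begin{equation}
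\omega(s)=\sup_{\phi\in{\cal H},\,x,\,J}
N\,\bigl|\langle\phi_s(x+z/N)\rangle-\langle\phi_s(x+z^*/N)\rangle\bigr|
\;\longrightarrow\;0\;, \label{step}
\end{equation}
where both noises are taken at the state $J$.

Since $z$ is centered, Taylor's formula gives
\begin{gather}
N\bigl(\langle\phi_s(x+z/N)\rangle-\phi_s(x)\bigr)
=\int_0^1(1-u)F(u)\,{\rm d}u\;, \label{taylor}\\
F(u)=N^{-1}\bigl\langle z^T\,\nabla^2\phi_s(x+uz/N)\,z\bigr\rangle\;.
\nonumber
\end{gather}
The matrix $H(\gamma)=\nabla^2\phi(x+\sqrt{s/N}\,\gamma)$ exists almost
everywhere, and $\|H\|\le1$. With $h=z/\sqrt{sN}$, a shift of the Gaussian
variable leads to
\begin{equation}
F(u)=N^{-1}\Bigl\langle\E_\gamma\;z^TH(\gamma)z\;
e^{u\,h\cdot\gamma-u^2|h|^2/2}\Bigr\rangle\;. \label{shift}
\end{equation}
For complex $u$ the modulus of the exponential has the $\gamma$-average
$\exp(({\rm Im}\,u)^2|h|^2/2)$. By (c), formula (\ref{shift}) thus defines a
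holomorphic function on the strip $|{\rm Im}\,u|<\sqrt{s/C}$, and there
\[
|F(u)|\le\bigl\langle N^{-1}|z|^2\,e^{|z|^2/2CN}\bigr\rangle\le4C\;.
\]

To find its derivatives at the origin we expand in Hermite tensors,
$e^{h\cdot\gamma-|h|^2/2}=\sum_j{\rm He}_j(\gamma)\cdot h^{\otimes j}/j!$, a
device used for normal approximation by Bonis \cite{Bon19}. By Bessel's
inequality the tensors $H_j=\E_\gamma\,H(\gamma)\otimes{\rm He}_j(\gamma)$
satisfy $|H_j|^2\le j!\,\E_\gamma|H|^2\le j!\,CN$. From (\ref{shift}) and
(\ref{km}),
\[
F^{(j)}(0)=s^{-j/2}\,N^{-1/2}\,H_j\cdot m_{j+2}(J)\;.
\]
The function $F^*$ belonging to $z^*$ involves the same $H_j$, so
\begin{equation}
|F^{(j)}(0)-F^{*(j)}(0)|\le\sqrt{C\,j!}\;s^{-j/2}\,\delta_{j+2}\;.
\label{deriv}
\end{equation}
All powers of $N$ have cancelled, which is the reason for the scaling in
(\ref{km}). Now pick arbitrary $\phi,x,J$ for each $N$. The differences
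$F-F^*$ are bounded by $8C$ on a fixed strip. By Montel's theorem every
subsequence has a further subsequence which converges locally uniformly. By
(\ref{deriv}) all derivatives of the limit vanish at the origin, so the limit
is zero. Hence $F-F^*\to0$ uniformly on $[0,1]$, and (\ref{taylor}) gives
(\ref{step}).

Next fix a small $\tau>0$ and consider a block of $\ell\le\tau N$ steps from
an arbitrary state $J^0$. We compare the noise $S$ of the rule $f$ with the
frozen noise $T^*$ of the rule $f^*$, both defined as in (\ref{ST}), by
Lindeberg's replacement of one summand at a time. For this purpose take the
two pattern sequences independent and let
\[
X^\mu=N^{-1}\sum_{\nu<\mu}z(J^\nu,\xi^\nu)
+N^{-1}\sum_{\mu<\nu<\ell}z^*(J^0,\xi^{*\nu})\;.
\]
The pair $(X^\mu,J^\mu)$ is independent of $(\xi^\mu,\xi^{*\mu})$, and
$\phi_s(S)-\phi_s(T^*)$ is the sum over $\mu<\ell$ of
\[
\phi_s\bigl(X^\mu+z(J^\mu,\xi^\mu)/N\bigr)
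-\phi_s\bigl(X^\mu+z^*(J^0,\xi^{*\mu})/N\bigr)\;.
\]
Replacing $z(J^\mu,\xi^\mu)$ by $z_1=z^*(J^\mu,\xi^{*\mu})$ changes the
conditional average of this term by at most $\omega(s)/N$. It remains to
compare $z_1$ with $z_0=z^*(J^0,\xi^{*\mu})$. Both are centered, so the
linear part of $\phi_s$ at $X^\mu$ does not contribute. By (a) and (b) the
rest contributes at most
\[
N^{-2}\bigl\langle|z_1-z_0|\,(|z_1|+|z_0|)\bigr\rangle
\le AN^{-1}|J^\mu-J^0|\;.
\]
Summing and using (\ref{osc}), we get for all $\phi\in{\cal H}$
\[
|\E\phi(S)-\E\phi(T^*)|\le Cs+\tau\,\omega(s)+A\tau^{3/2}\;.
\]
Choose $s=\tau^{3/2}$. By (\ref{step}) and (\ref{BB}), for all large $N$ and
every $J^0$ there is a coupling with
\begin{equation}
\E|S-T^*|^2\le A\tau^{3/2}\;. \label{block}
\end{equation}

Divide the $n$ steps into at most $A/\tau$ blocks of length
$\lfloor\tau N\rfloor$, the last one possibly shorter. In each block, given
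the earlier ones, couple the patterns of the two rules so that (\ref{block})
holds, with the current state of the $f$-process in the role of $J^0$
\cite{meas}. Each pattern sequence then has its correct law. Let $\hat J^\mu$
be the state of the $f$-process at the last block boundary not later than
$\mu$. Let ${\cal F}_\mu$ be generated by the $\xi^{*\nu}$ with $\nu<\mu$ and
by the $\xi^\nu$ of the completed blocks. Then $\hat J^\mu$ is adapted and
$\xi^{*\mu}$ is independent of ${\cal F}_\mu$, so (\ref{stab}) applies to
$\hat J$ and the rule $f^*$. At a block boundary the residual is
\[
R^\mu=\sum_{\rm completed\ blocks}(S-T^*)
+N^{-1}\sum_{\nu<\mu}\bigl(b(J^\nu)-b^*(\hat J^\nu)\bigr)\;.
\]
The first sum is a martingale in the block index, so by (\ref{block}) its
maximum has mean square at most $A\tau^{1/2}$. For the second sum (b) and
(\ref{osc}) give the bound $A(\delta_1^2+\tau)$. Inside one block, the
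maximal change of $R^\mu$ and the maximum of $|J^\mu-\hat J^\mu|$ have fourth
moments at most $A\tau^2$, as in (\ref{osc}). Their maxima over all blocks
therefore have mean square at most $A\tau^{1/2}$. Altogether
\[
\E\max_\mu|J^\mu-J^{*\mu}|^2\le A\,(\tau^{1/2}+\delta_1^2)
\]
for large $N$, uniformly in the initial state. Since $\tau$ was arbitrary,
the rules are equivalent. They are self-averaging because (I) applies to
$f^*$ with $\kappa\le C/N$.

For the converse we probe the trajectories with an independent update. Fix a
state $J^0$. Let $v$ be independent of everything else and distributed either
as $z(J^0,\xi)$ or as $z^*(J^0,\xi^*)$, and let $m_k^v$ be the corresponding
coefficient. Define the overlaps $\rho=v\cdot z(J^0,\xi)/N$ and
$\rho^*=v\cdot z^*(J^0,\xi^*)/N$. For $k\ge2$ we have
\begin{equation}
m_k\cdot m_k^v=N\,\E\rho^k\;,\qquad N\,\E|\rho|^k\le A_k\;, \label{over}
\end{equation}
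and likewise for $\rho^*$. The identity is immediate from (\ref{km}). For the
inequality use
$|\rho|^k\le\rho^2(|v|^2/N)^{k-2}+\rho^2(|z|^2/N)^{k-2}$, average $\rho^2$
over $z$ in the first term and over $v$ in the second, and apply (c).

Assume that the rules are equivalent and satisfy (b'), and take
$\ell=\lfloor\tau N\rfloor$ with $\tau$ small. All the following estimates
are uniform in $J^0$. From (b') and (\ref{osc}),
\[
|\E J^\ell-J^0-\ell N^{-1}b(J^0)|\le A\tau^{5/4}\;,\qquad
\E|J^\ell-J^0-T|^2\le A\tau^{3/2}\;,
\]
and the same holds for $f^*$. With (\ref{equiv}) the first bound gives
$\limsup\delta_1\le A\tau^{1/4}$, hence $\delta_1\to0$. The second gives a
coupling with $\E|T-T^*|^2\le A\tau^{3/2}$ for large $N$. Put $Y=v\cdot T$
and $Y^*=v\cdot T^*$. Since the covariance of $v$ is bounded,
$\E(Y-Y^*)^2\le A\tau^{3/2}$, while $Y$ and $Y^*$ have mean square at most
$A\tau$. So for a smooth function $\zeta$ of compact support with
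$\zeta(0)=\zeta'(0)=0$,
\begin{equation}
|\E\zeta(Y)-\E\zeta(Y^*)|\le A_\zeta\,\E\,(|Y|+|Y^*|)\,|Y-Y^*|
\le A_\zeta\tau^{5/4}\;. \label{z1}
\end{equation}

Given $v$, the variable $Y$ is a sum of $\ell$ independent centered copies of
$\rho$, each of variance at most $C|v|^2/N^2$. Moreover
\[
|\zeta(x+\rho)-\zeta(x)-\zeta'(x)\rho-\zeta(\rho)|\le A_\zeta|x|\rho^2\;,
\]
as one sees by differentiating twice in $\rho$. Adding the copies one by one,
we obtain
\begin{equation}
|\E\zeta(Y)-\ell\,\E\zeta(\rho)|
\le A_\zeta\,\ell^{3/2}N^{-3}\,\E|v|^3\le A_\zeta\tau^{3/2}\;, \label{z2}
\end{equation}
and similarly for $Y^*$. Divide (\ref{z1}) and (\ref{z2}) by $\tau$, and let
first $N\to\infty$ and then $\tau\to0$. This shows that
$N\E\zeta(\rho)-N\E\zeta(\rho^*)\to0$. For any $k\ge2$ and $L>0$ one can
choose $\zeta$ with $|\zeta(x)-x^k|\le|x|^{k+1}/L$. By (\ref{over}) it
follows that $(m_k-m_k^*)\cdot m_k^v\to0$. Subtracting the results for the
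two choices of $v$ gives $\delta_k\to0$, and (II) is proved.

No finite part of (\ref{match}) would be enough. Take $M=N$ and
$f=\sqrt N\,Ze_i$, where $e_i$ is a uniformly chosen coordinate vector and
$Z$ is an independent, bounded and centered variable. For two rules of this
kind $\delta_k=|\E Z^k-\E Z^{*k}|$, so every distribution of $Z$ gives a class
of its own. Whether a class has any coefficients beyond the second is,
however, decided by the fourth, much as in Pawula's theorem \cite{Paw67}.
Indeed, under (c), (\ref{over}) and the Cauchy--Schwarz inequality give
\begin{equation}
|m_k|^2\le(N\E\rho^4)^{1/2}(N\E\rho^{2k-4})^{1/2}\le A_k|m_4|
\qquad(k\ge3)\;, \label{paw}
\end{equation}
where $\rho$ is the overlap of two independent copies of $z$. If
$\langle(u\cdot z)^4\rangle$ is bounded for unit vectors $u$, as it is for
Gaussian noise, then $|m_4|^2=N\E\rho^4={\cal O}(1/N)$. If instead the
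pattern is uniform on a set of $P$ elements, the two copies coincide with
probability at least $1/P$, and $|m_4|^2\ge(N/P)(\langle|z|^2\rangle/N)^4$.
So a rule obeying (a)--(c) on any training set of size ${\cal O}(N)$ is not
equivalent to such a rule with Gaussian noise, unless
$\sup_J\langle|z|^2\rangle=o(N)$.

Let us now use (II) to dispense with the Lipschitz condition. Our first
example applies in the non-Gaussian classes as well. Let $f^0$ satisfy
(a)--(c) and have components $|f^0_i|\le L/2$ for a constant $L$. Compress
each update to one bit per weight: given $f^0$, let the $f_i=\pm L$ be
independent with means $f_i^0$. The rule $f$ violates (b) in general. Compare
it with
\[
f^*_i=f^0_i+\sqrt{L^2-(f_i^0)^2}\;\gamma_i\;,
\]
which satisfies (b). Both rules satisfy (a) and (c), and
$\delta_1=\delta_2=0$. The overlap of two independent noises, each taken from
either rule, is $\rho_0+\rho_1$, where $\rho_0$ is the overlap of the
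underlying noises of $f^0$. Here $\rho_0$ is bounded and
$\E\rho_0^2={\cal O}(1/N)$. Given the underlying noises, $\rho_1$ is centered
and its $j$th absolute moment is ${\cal O}(N^{-j/2})$. The binomial formula
thus gives $N\E(\rho_0+\rho_1)^k=N\E\rho_0^k+{\cal O}(N^{-1/2})$ for $k\ge3$.
By (\ref{over}) the products $m_k\cdot m_k$, $m_k\cdot m_k^*$ and
$m_k^*\cdot m_k^*$ agree asymptotically, so $\delta_k\to0$. Hence the
compressed rule is equivalent to $f^*$ and is self-averaging, also on a
training set of size ${\cal O}(N)$.

The second application is (III). We need two facts about log-concave
densities with zero mean and unit covariance. First, every marginal in a
fixed dimension $j$ is again of this kind, and its density $p$ obeys
\cite{Lov07,Kim16}
\begin{equation}
p(x)\le A_j\,e^{-|x|/A_j}\ \mbox{ for all }x\;,\qquad
p(x)\ge1/A_j\ \mbox{ for }|x|\le1/9\;. \label{dens}
\end{equation}
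Second, the Poincar\'e inequality
$\Var\phi(\xi)\le A\ln N\,\langle|\nabla\phi|^2\rangle$ holds \cite{Kla23}.
It implies exponential concentration of $|\xi|$, and so, for symmetric
matrices $H$ and large $N$,
\begin{equation}
\Var(\xi^TH\xi)\le A|H|^2\ln N\;,\qquad
{\rm Prob}\bigl(|\xi|^2\notin[N/2,2N]\bigr)\le e^{-N^{1/3}}. \label{poin}
\end{equation}
By (\ref{dens}), the probability that $w\cdot\xi$ and $\hat w\cdot\xi$ differ
in sign lies between two constant multiples of the angle between $w$ and
$\hat w$. The upper bound remains true if the event is weighted by
$|u\cdot\xi|$ with $|u|=1$, since this is an integral of a three-dimensional
marginal over a double wedge.

Both rules in (III) have the form $J=(w_1,\ldots,w_K)$,
$f=(g_1\xi,\ldots,g_K\xi)$ with bounded $g_k$, and both satisfy (a). For the
perceptron $K=1$, and for the network
$g_k=\eta c_ky\,\theta(w_k\cdot\xi)/(1+e^{y\hat y})$. Constants may now also
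depend on $\eta$, $K$ and the $c_k$. We first show that the trajectory keeps
away from degenerate states, as measured by a function $d(J)$. For the
network let $d^2=\det(w_k\cdot w_l)$. For the perceptron let the unit vector
$B$ minimize $\epsilon_g$. If $\epsilon_g(B)\ge1/(2C)$, let $d=|w|$, and
otherwise let $d$ be the distance of $w$ from the ray $\{tB:t\ge0\}$. In the
last case $w^0$ and $B$ disagree with probability at least $1/(2C)$, so their
angle is bounded below. Thus $d(J^0)\ge1/A$ in all cases.

Let $\Pi^\mu$ project onto the span of the $w_k^\mu$, together with $B$ in
the case of the perceptron. Then
\begin{equation}
d(J^{\mu+1})^2\ge d(J^\mu)^2\,
\bigl(1-|\Pi^\mu\xi^\mu|^2/|\xi^\mu|^2\bigr)\;. \label{gram}
\end{equation}
For the network, project the new weight vectors onto the orthogonal
complement of $\xi^\mu$. This does not increase their Gram determinant, it
removes the update, and the resulting determinant is the right hand side. For
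the perceptron, (\ref{gram}) follows by minimizing over $t$ in
\[
d(w+t\xi)^2\ge(d(w)-|t|\,|\Pi\xi|)_+^2+t^2|\xi-\Pi\xi|^2\;.
\]
The projection $\Pi^\mu$ is independent of $\xi^\mu$, so
$\E|\Pi^\mu\xi^\mu|^4\le A$. By this and (\ref{poin}), with probability
$1-o(1)$ we have $|\xi^\mu|^2\ge N/2$ and $|\Pi^\mu\xi^\mu|^2\le N/4$ for all
$\mu<n$. Then
$d(J^\mu)^2\ge d(J^0)^2\exp(-4N^{-1}\sum_{\nu<n}|\Pi^\nu\xi^\nu|^2)$, and the
exponent has a bounded mean. Using Markov's inequality and (\ref{osc}), we
conclude that for large $\Lambda$ the trajectory leaves
\[
U=\{J:\ |J|\le\Lambda,\ d(J)\ge1/\Lambda\}
\]
with probability at most $A/\ln\Lambda+o(1)$.

On $U$ the lengths $|w_k|$ are bounded below. The difference
$|g_k(J)-g_k(\hat J)|$ is at most $A\sum_l|(w_l-\hat w_l)\cdot\xi|$, unless
$w_k\cdot\xi$ and $\hat w_k\cdot\xi$ differ in sign. By the wedge estimate,
the drift $b$ and the $K\times K$ matrix $\Gamma_{kl}=\langle g_kg_l\rangle$
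are therefore Lipschitz on $U$, with a constant $A_\Lambda$. Further,
$\Gamma\ge1/A_\Lambda$ on $U$. For the perceptron $\Gamma=\eta^2\epsilon_g(w)$,
and $\epsilon_g(w)$ is at least $\epsilon_g(B)$ and at least half the
probability that $w$ and $B$ disagree. One of these is bounded below on $U$,
by the choice of $d$. For the network, the Gram matrix and its inverse are
bounded on $U$. So by (\ref{dens}), for each $k$ the event that
$w_k\cdot\xi\in(0,1)$ while all other $w_l\cdot\xi$ lie in $(-1,0)$ has
probability at least $1/A_\Lambda$. These events are disjoint, and on the
$k$th one $(\sum_lu_lg_l)^2\ge u_k^2/A$. It follows in both cases that
$\Gamma^{1/2}$ is Lipschitz on $U$ as well.

Extend $b$ and $\Gamma^{1/2}$ from $U$ to bounded Lipschitz functions on the
whole space, by Kirszbraun's theorem followed by projection onto a ball. With
a standard normal $\gamma\in\R^{KN}$, the rule
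\[
f^*=b(J)+(\Gamma(J)^{1/2}\otimes{\bf 1}_N)\,\gamma
\]
satisfies (a)--(c). In the spirit of the cutoff used in \cite{Ree98}, define
$\tilde f$ as $f^*$ outside $U$, and inside $U$ as the true rule with the
update omitted if $|\xi|^2>2N$. Then $\tilde f$ satisfies (a) and (c), and we
check (\ref{match}) on $U$. By (\ref{poin}) the omitted updates change $b$
and $a$ by $o(1)$, so $\delta_1\to0$. The scalar product of
$\langle g_kg_l\,\xi\xi^T\rangle-\Gamma_{kl}{\bf 1}_N$ with a symmetric $H$
is the covariance of $g_kg_l$ and $\xi^TH\xi$. Hence (\ref{poin}) gives
$\delta_2={\cal O}(\sqrt{\ln N/N})$. Both noises have one-dimensional
marginals with bounded fourth moments, so $\delta_k\to0$ for $k\ge3$ by
(\ref{paw}). Thus $\tilde f$ is self-averaging by (II).

The trajectories of $f$ and $\tilde f$ coincide except with probability
$A/\ln\Lambda+o(1)$, and $\Lambda$ is arbitrary. So the difference between
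the values of $\Phi$ in two independent runs of $f$ tends to zero in
probability, uniformly in $\Phi$. Its fourth moment is bounded by
(\ref{osc}), and therefore $\sup_\Phi\Var\Phi\to0$. The same argument applies
to $\epsilon_g(w^\mu)$, which is bounded and agrees on $U$ with a multiple of
an observable. This proves (III).

It remains to see how tight the results are. The criterion (I) can fail for
quite ordinary data. For the Hebb rule $f=y\xi$ with independent random
labels, uniform inputs from $\{-1,1\}^N$ give $\kappa=1/N$. Uniform inputs
from $\{0,1\}^N$ give $\kappa>1/4$, and the rule is not self-averaging.

Neither term of the upper bound in (\ref{main}) can be improved. A random
walk on the line has $V$ of order at least $\kappa$. For the other term take
$M=N^3$, and let $f$ be $0$ with probability $1/2$ and otherwise
$\pm\sqrt N e_i$, with a random sign and coordinate. Here $\kappa\le N^{-3}$.
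Started at the origin, the trajectory stays on the lattice
$N^{-1/2}{\mathbb Z}^M$. There the number $q(J)$ of nonzero coordinates
satisfies $|q(J)-q(\hat J)|\le N|J-\hat J|^2$, so
$\Phi=\sqrt{(q(J^n)-n/2)_+/N}$ extends to an observable. Except with
probability ${\cal O}(1/N)$, $q(J^n)$ equals the binomially distributed
number of nonzero steps. Hence the events $\Phi=0$ and $\Phi\ge N^{-1/4}$
both have probabilities bounded away from zero, and $V\ge N^{-1/2}/A$.

Finally, (b) cannot be replaced by (b'), even if drift and covariance are
constant. Let $M=N$, and now let $d(J)\le1/2$ be the distance of $J$ from
$N^{-1/2}{\mathbb Z}^N$. If an independent uniform variable on $[0,1]$ is
below $d(J)+1/N$, let $f$ be a standard normal vector, and otherwise let
$f=\pm\sqrt Ne_i$. Then $b=0$ and $a={\bf 1}_N$, and (a), (b') and (c) hold.
Starting at the origin, the trajectory remains on the lattice with a
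probability tending to $e^{-\alpha}$.

Once it leaves the lattice, however, it moves away quickly. The distance
$d_j$ after $j$ normal steps depends only on the normal vectors used, and
$Nd_j^2$ is a sum of $N$ independent squared distances from ${\mathbb Z}$ of
normal variables of variance $j/N$. For $j\le N$ each of these distances
exceeds $\frac14\sqrt{j/N}$ with a probability bounded below. By Hoeffding's
inequality there is thus a $c>0$ such that, with probability $1-o(1)$,
$d_j\ge c\sqrt{j/N}$ for all $j\le N$. Given such normal vectors, the mean
time from the first to the $\lceil\epsilon N\rceil$th normal step is at most
$\sum_{1\le j\le\epsilon N}1/d_j\le2N\sqrt\epsilon/c$, which is less than
$n/4$ for a small constant $\epsilon$. The first normal step occurs before
time $n/2$ with a probability tending to $1-e^{-\alpha/2}$. So the observable
$\max_\mu d(J^\mu)$ is zero with positive limiting probability, and at least
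$c\sqrt\epsilon$ with probability bounded below. The rule is not
self-averaging, although $\kappa=1/N$. Dropping the term $1/N$ from its
definition changes each $m_k$ only by ${\cal O}(1/N)$, but keeps the
trajectory on the lattice forever. Hence (II), too, fails if neither rule is
Lipschitz.

Some stability assumption is therefore needed, as the examples in
\cite{Ree98} had suggested. The existence of order parameters is not needed.
They remain the means of calculating a learning curve, which our results do
not do, and all our statements concern a fixed $\alpha$. Within that range,
whether a Lipschitz rule is self-averaging and, under (c), to which class it
belongs can be read off from the moments of one update.

\end{document}
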